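# AuditMA: The Price of Zero-Noise Optimality under Correlated Gradient Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

OptEMA (Yuan, 2026) tunes its moving averages from the observed gradients. It is nearly optimal both for exact gradients and for unbiased noise. We ask whether zero-noise optimality is still free when the errors merely average out, so that the mean of $n$ consecutive answers at a point has error $\omega(n)$. For smooth nonconvex objectives, we show that the minimax averaged gradient norm is $\min_n\{\sqrt{n/T}+\omega(n)\}$. For deterministic zero-noise optimal methods, the best possible rate is instead $\min_n\{n/\sqrt T+\omega(n)\}$, up to logarithms. In particular, errors whose sum over every window of length $n$ is at most $\sqrt n$ can slow OptEMA to $\widetilde\Omega(T^{-1/6})$, while an open-loop moving average retains $\mathcal O(T^{-1/4})$. Randomization removes this price. We give a method that pauses for random durations and attains the minimax rate up to a constant factor and a higher-order term. It needs no knowledge of $\omega$, the smoothness constant or the initial gap.

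## 1 Introduction

We consider the smooth, possibly nonconvex problem
$$\min_{x\in\mathbb R^d} f(x).$$
In round $t$, a method queries a point $x_t$ and receives $g_t=\nabla f(x_t)+e_t$. Its performance is the averaged gradient norm
$$\mathcal A_T:=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|,$$
which is the expected gradient norm at a uniformly sampled iterate.

**Closed-Loop EMA and Zero-Noise Optimality.** Yuan [1] calls a method *zero-noise optimal* if its guarantee becomes $\widetilde{\mathcal O}(T^{-1/2})$ for exact gradients, without retuning. His OptEMA achieves this by computing the stepsize and the exponential moving average (EMA) coefficients from the accumulated gradient and momentum energies. For bounded unbiased gradients of variance $\sigma^2$, its rate is $\widetilde{\mathcal O}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$. In that model, closing the loop costs only logarithms.

**Beyond Unbiased Errors.** EMA is motivated in [1] as a low-pass filter. A filter needs only that the errors cancel over long windows. This also happens for Markovian data, long-memory noise and quantization with error feedback, none of which need be conditionally unbiased. We therefore ask:

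> Can a zero-noise optimal method match the best-tuned moving average when the errors average out at an unknown rate?

**How a Closed Loop Can Be Misled.** Suppose a zero-noise optimal method keeps receiving the same gradient, of size about $T^{-1/2}$. It has to keep moving, and it covers a distance of about $n/\sqrt T$ in $n$ rounds. Now add to $f$ a ripple with this wavelength and slope, and let the errors cancel the ripple along the trajectory. The errors average out over $n$ rounds, yet the method observes no change. We turn this picture into a lower bound for all deterministic methods, and show that random pauses defeat it.

**Motivation and Contributions.** Let $\omega(n)$ bound the error of the mean of $n$ consecutive answers at one point. For a scale $\nu>0$, define
$$\mathcal B:=\min_{n\in\mathbb N}\Big\{\sqrt{\nu n/T}+\omega(n)\Big\},\qquad \mathcal D:=\min_{n\in\mathbb N}\Big\{n\sqrt{\nu/T}+\omega(n)\Big\}.\tag{1}$$
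The natural scale is $\nu=L\Delta$, the smoothness constant times the initial gap.

- **The deterministic price.** Every deterministic zero-noise optimal method, including both OptEMA variants, has worst-case rate $\widetilde\Omega(\mathcal D)$. This holds in dimension one with a fixed additive error sequence. Our method AuditMA-D attains $\widetilde{\mathcal O}(\mathcal D)$ for all $\omega$ simultaneously.
- **Randomization removes the price.** AuditMA-R attains $\mathcal O(\mathcal B)$, plus a higher-order term, for all $\omega$ simultaneously. It is Lipschitz-free and assumes neither unbiased nor bounded gradients.
- **Minimax optimality.** No method improves on $\mathcal B$ by more than a constant, even if it is randomized and knows $\omega$.

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes the two algorithms. Section 5 states the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

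## 2 Related Work

**Noise-Adaptive Methods.** AdaGrad-Norm [2] and OptEMA [1] adapt to the variance of unbiased noise. For unbiased noise with a finite $p$-th moment, normalized momentum [3] attains the optimal rate $T^{-(p-1)/(3p-2)}$ when $p$ is known [4]. Recent work also adapts to unknown $p$ [5, 6]. That model is one special case of ours, and we do not claim adaptation to $p$ as new.

**Dependent Errors.** The closest algorithm is that of Dorfman and Levy [7]. They combine AdaGrad with multilevel Monte Carlo batches of random length and adapt to an unknown mixing time. We borrow the random batch lengths, but use long batches to test the short average instead of debiasing it. This removes their logarithmic factors from the leading term, dispenses with their bounds on the objective and its gradient, and covers every decay rate of $\omega$. Koloskova et al. [8] analyze tuned gradient descent under linearly correlated noise. Chandak et al. [9] study stochastic approximation under long-range dependence.

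**Lower Bounds.** Our minimax lower bound uses the hard function of Carmon et al. [10] and delays the discovery of its coordinates, as Arjevani et al. [11] do with unbiased noise. Our deterministic lower bound starts from the constant-answer oracle of Chewi, Bubeck and Salim [12], who separated deterministic from randomized methods for noiseless one-dimensional problems. The separation here has a different source, since a deterministic method that knows $\omega$ is already optimal. Carmon and Hinder [13] study a price of adaptivity for unknown scales in convex problems.

**Other Ingredients.** Comparing averages of different lengths is Lepski's principle [14]. The tournament in AuditMA-D is in the spirit of successive halving [15]. We balance the ripples with the Beck–Fiala theorem [16].

**Summary.** Table 1 compares the guarantees. To our knowledge, neither the polynomial price of zero-noise optimality nor optimal nonconvex adaptation to a general $\omega$ was known.

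*Table 1: Rates for $\mathbb E\mathcal A_T$. Dependence on $L$ and $\Delta$ is suppressed.*

| Method | Errors | Noise knowledge | Queries | Rate |
|---|---|---|---|---|
| OptEMA [1] | unbiased, bounded | none | deterministic | $\widetilde{\mathcal O}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ |
| Dorfman–Levy [7] | Markov, mixing time $\tau$ | none | random | $\widetilde{\mathcal O}(\tau^{1/4}T^{-1/4})$ |
| Open-loop EMA (Prop. 1) | condition (3) | $\omega$ | deterministic | $\mathcal O(\mathcal B)$ |
| AuditMA-R (Thm. 5) | any profile $\omega$ | none | random | $\mathcal O(\mathcal B)+\widetilde{\mathcal O}(\mathcal B^3)$ |
| AuditMA-D (Thm. 8) | any profile $\omega$ | none | deterministic | $\widetilde{\mathcal O}(\mathcal D)$ |
| Any zero-noise optimal method (Thm. 10) | condition (3) | any | deterministic | $\widetilde\Omega(\mathcal D)$ |
| Any method (Thm. 11) | any profile $\omega$ | any | any | $\Omega(\mathcal B)$ |

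## 3 Preliminaries

**Assumption 1 (Lower-Bounded Objective).** The initial point satisfies $f(x_1)-\inf f\le\Delta$.

**Assumption 2 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

An oracle answers $g_t=G_t(x_1,\dots,x_t;\xi)$, where the seed $\xi$ is independent of the method's coins. It may depend on time and on all earlier queries. A method is *deterministic* if $x_{t+1}$ is a function of $g_1,\dots,g_t$. Let
$$\bar g_t(n):=\frac1n\sum_{s=1}^nG_{t+s}(x_1,\dots,x_t,x_{t+1},\dots,x_{t+1};\xi)$$
be the mean answer that would result from querying $x_{t+1}$ in each of the next $n$ rounds.

A *profile* is a function $\omega:\mathbb N\to[0,\infty)$ such that $\omega(n)$ is non-increasing and $n\omega(n)$ is non-decreasing. Thus
$$\omega(n')\ge\omega(n)\min\{1,n/n'\}\qquad\text{for all }n,n'.\tag{2}$$

**Assumption 3 (Errors Average Out).** There is a profile $\omega$ such that, for every deterministic method and all $t\ge0$ and $n\ge1$,
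$$\mathbb E\big[\|\bar g_t(n)-\nabla f(x_{t+1})\|\ \big|\ g_1,\dots,g_t\big]\le\omega(n).$$

For a randomized method, the same bound then holds conditionally on its coins. An important special case is a fixed additive error sequence with
$$\Big\|\sum_{t\in\mathcal I}e_t\Big\|\le|\mathcal I|\,\omega(|\mathcal I|)\qquad\text{for every interval }\mathcal I\text{ of rounds.}\tag{3}$$

**Remark.** Assumption 3 covers the following models.

① Unbiased noise of variance $\sigma^2$ has $\omega(n)=\sigma n^{-1/2}$. A $p$-th moment bound $\sigma^p$ with $1<p\le2$ gives $\omega(n)=C\sigma n^{1/p-1}$, by Burkholder's inequality.

② Suppose the samples follow a uniformly ergodic chain with mixing time $\tau$, and $f$ is the stationary mean loss. If the sample gradients lie within $\sigma$ of $\nabla f$, expanding the square gives $\omega(n)=C\sigma\sqrt{\tau/n}$.

③ Errors $e_t=u_t-u_{t-1}$ with $\|u_t\|\le\sigma$ have $\omega(n)=2\sigma/n$.

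④ The profile $\sigma n^{H-1}$ is the scaling of noise with Hurst index $H$. A persistent bias adds a constant to $\omega$.

The analysis of [3] shows that $\mathcal B$ is what a tuned EMA achieves.

**Proposition 1 (Open-Loop Benchmark).** (Proof in Appendix B) Suppose Assumptions 1–2 and (3) hold. Let $\nu=L\Delta$, and let $n$ attain $\mathcal B$. Starting from $m_0=0$, the method
$$m_t=(1-\tfrac1n)m_{t-1}+\tfrac1n g_t,\qquad x_{t+1}=x_t-\sqrt{\tfrac{\Delta}{LnT}}\,\frac{m_t}{\|m_t\|}$$
satisfies $\mathcal A_T\le7\mathcal B$.

**Notation.** We set $\ell:=1+\lceil\log_2T\rceil$ and $0/0:=0$. The letters $c$ and $C$ denote positive absolute constants. Assumptions 1–2 imply $\|\nabla f(x_1)\|\le\sqrt{2L\Delta}$.

## 4 The AuditMA Algorithms

A *hold* is a run of consecutive queries at one point. Its *mean* is the average of the answers, that is, an EMA with coefficients $1,\frac12,\frac13,\dots$

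**Algorithm 1 (AuditMA).** The inputs are $x_1$, the horizon $T$, and $\theta,\nu>0$. The method stops after $T$ queries.

For phases $k=0,1,2,\dots$:

1. Set $n=n_k:=2^k$, $\epsilon_k:=\sqrt{\nu n/T}$, $y_1:=x_1$ and $Z:=0$. Set $\Theta_k:=T\epsilon_k$ in variant R, and $\Theta_k:=6\ell^2T\epsilon_k$ in variant D.
2. For steps $i=1,2,\dots$:
   - Hold $y_i$ for $n$ rounds, and let $m_i$ be the mean.
   - Set $y_{i+1}:=y_i-\theta\epsilon_k\,m_i/\|m_i\|$.
   - Run the audit of Section 4.2 or 4.3, which adds to $Z$.
3. End the phase as soon as an addition makes $Z>\Theta_k$.

### 4.1 A Unified Closed-Loop Framework

Phase $k$ runs normalized descent as if a window of length $2^k$ were long enough. The statistic $Z$ accumulates evidence against this. When the evidence exceeds the threshold, the window doubles. The iterate also returns to $x_1$, which discards any ascent caused by undetected errors. All audit queries count in $\mathcal A_T$.

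### 4.2 AuditMA-R: Random Audits

Draw an independent $J_i\in\{0,1,2,\dots\}$ with
$$\mathbb P(J_i=j)=\frac{2^{-j}}{j(j+1)}\qquad(j\ge1),$$
and the remaining mass at $0$. Prolong the hold at $y_i$ to a total of $2^{J_i}n$ rounds. Let $\hat m_i$ be the mean of the whole hold, and add
$$z_i:=2^{J_i}n\,\|\hat m_i-m_i\|$$
to $Z$. Since $\mathbb E\,2^{J_i}\le2$, audits at most double the expected duration of a step.

### 4.3 AuditMA-D: Deterministic Audits

Call the hold at $y_i$ a level-0 hold. Then go through the integers $j\ge1$ with $2^j\mid i$ in increasing order:

- Compare the two most recent level-$(j-1)$ holds.
- Take the point of the one whose mean has smaller norm, preferring the earlier in a tie.
- Hold that point for $2^jn$ rounds. This is a level-$j$ hold, and the two compared holds are its *children*.

After each hold of any level, including level 0, add its length times the norm of its mean to $Z$.

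## 5 Convergence Guarantees

**Notation.** For the analysis, let the method run forever. A phase, step or hold is *active* if it begins within the first $T$ rounds. Let $\mathcal L_k$ be the sum of $\|\nabla f(x_t)\|$ over the rounds $t\le T$ of phase $k$, so that $T\mathcal A_T=\sum_k\mathcal L_k$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history at the start of an active phase $k$.

Phase $k$ has $I_k$ active steps, and sums over $i$ range over them. Put
$$a_i:=\|\nabla f(y_i)\|,\qquad\delta_i:=\|m_i-\nabla f(y_i)\|,\qquad\kappa:=L\theta+\frac{\Delta}{\theta\nu}.$$
Let $k_*$ be the least $k$ with $\epsilon_k\ge16\mathcal B$, and write $n_*:=n_{k_*}$ and $\epsilon_*:=\epsilon_{k_*}$. Since $\epsilon_0\le\mathcal B$ and $n_*$ exceeds the minimizer defining $\mathcal B$,
$$\epsilon_*\le23\mathcal B,\qquad\omega(n_k)\le\epsilon_k/16\quad\text{for all }k\ge k_*.\tag{4}$$

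**Lemma 2 (Descent within a Phase).** (Proof in Appendix C.1) If $n_k\ge T$, then $\mathcal L_k\le\kappa T\epsilon_k$ and phase $k+1$ is not active. If $n_k<T$, then
$$\sum_in_ka_i\le\kappa T\epsilon_k+2\sum_in_k\min\{a_i,\delta_i\}.$$
Moreover, $\sum_{k:\,n_k<T}n_kI_k\le2T$.

### 5.1 Analysis for AuditMA-R

We first show that a sufficiently long window is seldom abandoned.

**Lemma 3 (Long Windows).** (Proof in Appendix C.2) For $k\ge k_*$,
$$\mathbb E_k\mathcal L_k\le2(\kappa+1)T\epsilon_k,\qquad\mathbb P_k(\text{phase }k+1\text{ is active})\le\tfrac12.$$

Next, a window that is too short is abandoned before it does much harm. Let $\mathcal G_i$ be the history at the start of step $i$. Call the step *bad* if
$$a_i>16\epsilon_*\qquad\text{and}\qquad\mathbb P(\delta_i>a_i/8\mid\mathcal G_i)>\tfrac18.$$

**Lemma 4 (Detection of Bad Steps).** (Proof in Appendix C.3) For $k<k_*$,
$$\mathbb E_k\sum_{i\text{ bad}}n_ka_i\le512\,(k_*-k)^2\,(T\epsilon_k+2n_*\epsilon_*).$$

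**Theorem 5.** (Proof in Appendix C.4) Under Assumptions 1–3, for all $\theta,\nu>0$, AuditMA-R satisfies
$$\mathbb E\mathcal A_T\le C\left(1+L\theta+\frac{\Delta}{\theta\nu}+\frac{\mathcal B^2}{\nu}\ln^3\frac{eT\mathcal B^2}{\nu}\right)\mathcal B.$$

**Remark.** ① The last term in parentheses is bounded once $\mathcal B^2\le\nu/\ln^3(eT)$. It tends to zero for every polynomially decaying profile. ② The choice $\theta=\nu=1$ requires no problem constants. The choice $\theta=1/L$, $\nu=L\Delta$ makes the leading constant absolute. ③ For unbiased noise, the rate is $\mathcal O(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ for large $T$. For Markovian data, $\sigma$ is replaced by $\sigma\sqrt\tau$.

### 5.2 Analysis for AuditMA-D

In this subsection, $\theta=1/L$ and $\nu=L\Delta$, so $\kappa=2$. The tournament keeps long holds away from points with large gradients.

**Lemma 6 (Tournament Bound).** (Proof in Appendix D.1) Every active phase satisfies $\mathbb E_k\mathcal L_k\le6\ell^2T(\epsilon_k+\omega(n_k))$. For $k\ge k_*$, also $\mathbb P_k(\text{phase }k+1\text{ is active})\le\frac12$.

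Between deterministic audits, the gradient is controlled only by smoothness. This is where $\mathcal D$ replaces $\mathcal B$.

**Lemma 7 (Interpolation between Audits).** (Proof in Appendix D.2) Every active phase satisfies $\mathbb E_k\mathcal L_k\le C\ell^3T\epsilon_k+C\ell^2T\mathcal D$.

**Theorem 8.** (Proof in Appendix D.3) Under Assumptions 1–3, AuditMA-D satisfies $\mathbb E\mathcal A_T\le C\ell^3\mathcal D$. In particular, it is zero-noise optimal.

### 5.3 Matching Lower Bounds

In this subsection, $\nu=L\Delta$. Let $K\ge1$. Call a deterministic method with horizon $T$ *$K$-zero-noise optimal* if, given exact gradients,
$$\mathcal A_T\le K\sqrt{\nu/T}$$
for every $f:\mathbb R\to\mathbb R$ that satisfies Assumptions 1–2 and $|f'|\le\sqrt\nu$. The method may know $T$, $L$, $\Delta$ and $\omega$.

**Lemma 9 (Forced Motion).** (Proof in Appendix E.1) Let $L=\Delta=1$, $T\ge32K^2$ and $\mu:=2K/\sqrt T$. Let $x_1,\dots,x_T$ be the queries of a $K$-zero-noise optimal method when every answer equals $\mu$. Define
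$$h_s(x):=\max_{t\le s}\big(\mu-\tfrac12|x-x_t|\big)_+.$$
Then there is $S\le T$ such that $\int h_S\le\frac12$ and $\{x_1,\dots,x_S\}$ contains a $\mu$-separated set $Q$ with $|Q|\ge1/(24\mu^2)=T/(96K^2)$.

Most points of $Q$ lie in regions that the method seldom queries. We hide ripples in those regions.

**Theorem 10 (The Price of Zero-Noise Optimality).** (Proof in Appendix E.2) Let $T\ge32K^2$, and let $\omega$ be a profile with $\mathcal D\le\sqrt\nu$. For every deterministic $K$-zero-noise optimal method, there are a function $f:\mathbb R\to\mathbb R$ satisfying Assumptions 1–2 and a fixed error sequence satisfying (3) such that
$$\mathcal A_T\ge\frac{c\,\mathcal D}{K^3\ell^2}.$$
In this instance, $f'$ and all received answers are bounded by $\sqrt\nu$ in absolute value.

**Theorem 11 (Minimax Lower Bound).** (Proof in Appendix E.3) Let $\omega$ be a profile with $\mathcal B\le\sqrt\nu$, and let $d$ be sufficiently large in terms of $T$. For every possibly randomized method, there is an instance satisfying Assumptions 1–3 with $\mathbb E\mathcal A_T\ge c\,\mathcal B$.

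Balancing the two terms in (1) gives explicit exponents.

**Corollary 12.** Let $L=\Delta=1$ and $\omega(n)=\sigma n^{H-1}$, with $\sigma>0$ and $0\le H<1$ fixed. As $T\to\infty$, the optimal worst-case rates of zero-noise optimal methods are as follows.

| | Randomized, up to constants | Deterministic, up to logarithms |
|---|---|---|
| General $H$ | $\sigma^{\frac1{3-2H}}\,T^{-\frac{1-H}{3-2H}}$ | $\sigma^{\frac1{2-H}}\,T^{-\frac{1-H}{4-2H}}$ |
| $H=\frac12$ | $\sigma^{1/2}T^{-1/4}$ | $\sigma^{2/3}T^{-1/6}$ |
| $H=0$ | $\sigma^{1/3}T^{-1/3}$ | $\sigma^{1/2}T^{-1/4}$ |

**Remark.** ① At $\sigma=0$, the two main theorems of [1] give $K=\mathcal O(\ln^2T)$ for OptEMA-M and $K=\mathcal O(\ln T)$ for OptEMA-V. Theorem 10 therefore applies to both. ② There is no conflict with [1], because a fixed error sequence is not conditionally unbiased. ③ On the instance of Theorem 10, the open-loop EMA of Proposition 1 achieves $7\mathcal B$. The loss thus comes from requiring determinism and zero-noise optimality together.

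## 6 Conclusion

When gradient errors only average out, zero-noise optimality has a polynomial price for deterministic methods: the term $\sqrt{n/T}$ becomes $n/\sqrt T$. No deterministic rule for the EMA coefficients or the stepsize avoids this. Pauses of random length do avoid it, for all error profiles at once.

The results have some limits. Both algorithms use the horizon, and AuditMA-D also uses $L$ and $\Delta$. The deterministic bounds differ by logarithmic factors. Theorem 10 concerns gradient-only oracles and the averaged gradient norm, as in [1], and does not cover a separately selected output point.

# Appendix

Appendix A collects two known results. Appendix B proves the open-loop benchmark. Appendices C and D analyze the two algorithms, and Appendix E proves the lower bounds.

## A Supporting Lemmas

**Lemma 13 (Beck–Fiala [16]).** If finitely many vectors $v_j$ satisfy $\|v_j\|_1\le B$, there are signs $\chi_j=\pm1$ with $\|\sum_j\chi_jv_j\|_\infty\le2B$.

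*Proof.* Start from $\chi=0$. Call $j$ free if $|\chi_j|<1$. Call a row large if the absolute values of its entries in free columns sum to more than $B$.

While free columns remain, they outnumber the large rows. So we can move the free $\chi_j$, keeping every large row sum at zero, until one more reaches $\pm1$. Once a row is no longer large, its sum changes by at most $2B$. ∎

**Lemma 14 ([10], Lemma 6 and the proof of Lemma 5).** There are an absolute constant $C_0$ and smooth functions $\Upsilon_0:\mathbb R\to\mathbb R$ and $\Upsilon:\mathbb R^2\to\mathbb R$ with the following properties. First, $\|\nabla\Upsilon\|\le C_0$, and $\Upsilon(a,b)=0$ whenever $|a|\le\frac12$.

Second, let $u_1,\dots,u_M\in\mathbb R^d$ be orthonormal, and put
$$\varrho:=230\sqrt M,\qquad p(x):=\frac{x}{\sqrt{1+\|x\|^2/\varrho^2}},\qquad\zeta_j(x):=\langle u_j,p(x)\rangle,$$
$$F_i(x):=\Upsilon_0(\zeta_1)+\sum_{j=2}^i\Upsilon(\zeta_{j-1},\zeta_j)+\tfrac1{10}\|x\|^2\qquad(1\le i\le M).$$
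Then $\nabla F_M$ is $C_0$-Lipschitz and $F_M(0)-\inf F_M\le C_0M$. Moreover, $\|\nabla F_M(x)\|\ge\frac12$ whenever $|\zeta_M(x)|<\frac12$.

The map $p$ is 1-Lipschitz and satisfies $\|p\|\le\varrho$.

## B Proof of Proposition 1

Write $\alpha=1/n$ and $\eta=\sqrt{\Delta/(LnT)}$, and set $e_t=0$ for $t\le0$.

**Bounding the filtered error.** The EMA of the errors is
$$\bar e_t=\sum_{s\ge0}\alpha(1-\alpha)^se_{t-s}=\sum_{s\ge1}\alpha^2(1-\alpha)^{s-1}(e_t+\dots+e_{t-s+1}).$$
By (3), each inner sum has norm at most $s\omega(s)\le(s+n)\omega(n)$. Hence $\|\bar e_t\|\le2\omega(n)$.

**Bounding the lag.** Put $x_0=x_1$ and $b_t:=m_t-\bar e_t-\nabla f(x_t)$. Then
$$b_t=(1-\alpha)\big(b_{t-1}+\nabla f(x_{t-1})-\nabla f(x_t)\big),$$
so $\|b_t\|\le(1-\alpha)^t\sqrt{2\nu}+nL\eta$.

**Descent.** For any vectors $v$ and $m$,
$$\langle v,m/\|m\|\rangle\ge\|v\|-2\min\{\|v\|,\|m-v\|\}.\tag{5}$$
Indeed, the left side is at least $-\|v\|$, and also at least $\|m\|-\|m-v\|$. Summing the smoothness inequality and using (5) gives
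$$\mathcal A_T\le\frac{\Delta}{\eta T}+\frac{L\eta}2+2nL\eta+2\sqrt{2\nu}\min\{1,n/T\}+4\omega(n)\le7\sqrt{\nu n/T}+4\omega(n).\qquad∎$$

## C Proofs for AuditMA-R

Given the coins, the number $t$ of rounds preceding a hold is a stopping time. Let $y$ be the point of the hold and $\mathcal G$ the history at its start. Assumption 3 and the tower property give
$$\mathbb E\big[\|\bar g_t(N)-\nabla f(y)\|\ \big|\ \mathcal G\big]\le\omega(N)\tag{6}$$
for every $\mathcal G$-measurable $N$. Whether the hold is active is also $\mathcal G$-measurable. Both facts apply to both variants.

In variant R, $m_i=\bar g_t(n)$ and $\hat m_i=\bar g_t(2^{J_i}n)$. The history $\mathcal G_i$ and the entire family $\bar g_t(\cdot)$ are functions of $\xi$ and the earlier coins. They are therefore jointly independent of $J_i$. In particular,
$$\mathbb E_k\mathcal L_k\le\mathbb E_k\sum_i2^{J_i}n_ka_i\le2\,\mathbb E_k\sum_in_ka_i.\tag{7}$$

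### C.1 Proof of Lemma 2

If $n_k\ge T$, the first hold is at $x_1$ and covers all remaining rounds. Since $\kappa\ge2\sqrt{L\Delta/\nu}$ and $\epsilon_k\ge\sqrt\nu$, we get $\mathcal L_k\le T\sqrt{2L\Delta}\le\kappa T\epsilon_k$.

Now consider the phases with $n_k<T$. The first $n_k$ rounds of their active steps form disjoint intervals inside $[1,2T]$. This proves the last claim.

Finally, put $\eta=\theta\epsilon_k$. Smoothness and (5) give
$$f(y_{i+1})\le f(y_i)-\eta a_i+2\eta\min\{a_i,\delta_i\}+L\eta^2/2.$$
Sum over $i$ and multiply by $n_k/\eta$. The claim follows from
$$\frac{n_k\Delta}{\eta}=\frac{\Delta}{\theta\nu}T\epsilon_k,\qquad\frac{n_kI_kL\eta}2\le L\theta\,T\epsilon_k.\qquad∎$$

### C.2 Proof of Lemma 3

By Lemma 2, we may assume $n=n_k<T$.

**Bounding the loss.** By (6) and (4), $\mathbb E_k\sum_in\delta_i\le2T\omega(n)\le T\epsilon_k/8$. Lemma 2 and (7) give the first claim.

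**Bounding the statistic.** The triangle inequality, (6) and the independence of $J_i$ give
$$\mathbb E[z_i\mid\mathcal G_i]\le\mathbb E\big[2^{J_i}n\,(\omega(n)+\omega(2^{J_i}n))\big]\le4n\omega(n).$$
Hence $\mathbb E_k\sum_iz_i\le8T\omega(n)\le\Theta_k/2$. The next phase can be active only if $\sum_iz_i>\Theta_k$. Markov's inequality gives the second claim. ∎

### C.3 Proof of Lemma 4

Being bad is $\mathcal G_i$-measurable. Condition on $\mathcal G_i$ for an active bad step, and write $a=a_i$ and $n=n_k$.

**Choosing the audit length.** Let $N$ be the least power of two with $\omega(N)\le a/256$.

- Since $a>16\epsilon_*$, (4) gives $N\le n_*$.
- Since the step is bad, $\omega(n)\ge\mathbb E[\delta_i\mid\mathcal G_i]>a/64$, so $N>n$.

Thus $N=2^jn$ with $1\le j\le k_*-k$. By minimality, $a<256\,\omega(N/2)$. Since $s\omega(s)$ is non-decreasing,
$$\frac{Na}{16}\le32\cdot\frac N2\,\omega(N/2)\le32\,n_*\omega(n_*)\le2n_*\epsilon_*=:b.\tag{8}$$

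**Bounding the increment from below.** By (6) and Markov's inequality, $\|\bar g_t(N)-\nabla f(y_i)\|>a/16$ has probability at most $\frac1{16}$. The event $\delta_i>a/8$ has probability more than $\frac18$. Therefore $\|\bar g_t(N)-m_i\|\ge a/16$ with probability at least $\frac1{16}$.

This event is independent of $J_i$. If it occurs and $J_i=j$, then $z_i\ge Na/16$. By (8),
$$\mathbb E[\min\{z_i,b\}\mid\mathcal G_i]\ge\frac1{16}\cdot\frac{2^{-j}}{j(j+1)}\cdot\frac{Na}{16}\ge\frac{na}{512(k_*-k)^2}.$$

**Summing.** Before the last active step of the phase, $Z\le\Theta_k$. Hence $\sum_i\min\{z_i,b\}\le T\epsilon_k+b$ on every path. Taking expectations proves the lemma. ∎

### C.4 Proof of Theorem 5

**Phases $k\ge k_*$.** By Lemma 3, phase $k_*+s$ is active with probability at most $2^{-s}$. Since $\epsilon_{k_*+s}=2^{s/2}\epsilon_*$,
$$\sum_{k\ge k_*}\mathbb E\mathcal L_k\le2(\kappa+1)T\epsilon_*\sum_{s\ge0}2^{-s/2}\le8(\kappa+1)T\epsilon_*.$$

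**Phases $k<k_*$.** Suppose $n_k<T$. We bound $\mathbb E[2\min\{a_i,\delta_i\}\mid\mathcal G_i]$ in three cases:

- If $a_i\le16\epsilon_*$, it is at most $32\epsilon_*$.
- If the step is bad, it is at most $2a_i$.
- Otherwise, it is at most $2(a_i/8+a_i/8)=a_i/2$.

The $a_i$ of active steps are bounded, because the steps have bounded length and number. We may therefore absorb the terms $a_i/2$ in Lemma 2. Together with (7), this gives
$$\mathbb E\mathcal L_k\le4\kappa T\epsilon_k+128\,\epsilon_*\,\mathbb E[n_kI_k]+8\,\mathbb E\sum_{i\text{ bad}}n_ka_i.$$
If $n_k\ge T$, the first term alone bounds $\mathcal L_k$. Sum over $k<k_*$, using Lemmas 2 and 4 and $\sum_jj^22^{-j/2}<\infty$:
$$\sum_{k<k_*}\mathbb E\mathcal L_k\le C(1+\kappa)T\epsilon_*+Ck_*^3n_*\epsilon_*.$$
By (4), $\epsilon_*\le23\mathcal B$ and $n_*=2^{k_*}\le529\,T\mathcal B^2/\nu$. Also $T\mathcal B^2/\nu\ge1$. Dividing by $T$ completes the proof. ∎

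## D Proofs for AuditMA-D

Lemma 2 gives Lemmas 6 and 7 when $n_k\ge T$, so fix an active phase with $n=n_k<T$.

For a hold $v$, let $N_v$ be its length and $m_v$ its mean. Let $a_v$ be the true gradient norm at its point, and $\delta_v$ the norm of the error of $m_v$. Summing over the active holds of level $j$, define
$$A_j:=\sum N_va_v,\qquad R_j:=\sum N_v\delta_v,\qquad Z_j:=\sum N_v\|m_v\|\le A_j+R_j.$$
Only the levels $0,\dots,\ell-1$ can contain active holds, and $\mathcal L_k\le\sum_jA_j$. The active holds of any one level have total length at most $nI_k\le2T$. By (6),
$$\mathbb E_kR_j\le2T\omega(2^jn).\tag{9}$$

If $v$ has children $u$ and $u'$, the selection rule gives $a_v\le\frac12(\|m_u\|+\|m_{u'}\|)+\delta_u+\delta_{u'}$. Multiplying by $N_v=2N_u=2N_{u'}$ yields
$$N_va_v\le N_u\|m_u\|+N_{u'}\|m_{u'}\|+2N_u\delta_u+2N_{u'}\delta_{u'}.\tag{10}$$
The children of an active hold are active and did not end the phase. Each hold has at most one parent.

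### D.1 Proof of Lemma 6

Lemma 2 gives $A_0\le2T\epsilon_k+2R_0$. Inequality (10) gives $A_j\le A_{j-1}+3R_{j-1}$. By (9),
$$\mathbb E_k[A_j+R_j]\le2T\epsilon_k+6(j+1)T\omega(n).$$
Summing over $j<\ell$, both $\mathbb E_k\mathcal L_k$ and $\mathbb E_k\sum_jZ_j$ are at most
$$2\ell T\epsilon_k+6\ell^2T\omega(n).$$
This proves the first claim. For $k\ge k_*$, (4) bounds this quantity by $3\ell^2T\epsilon_k=\Theta_k/2$. Markov's inequality gives the second claim. ∎

### D.2 Proof of Lemma 7

Round the minimizer defining $\mathcal D$ up to a power of two $N$. Then $N\sqrt{\nu/T}\le2\mathcal D$ and $\omega(N)\le\mathcal D$. If $n\ge N$, Lemma 6 suffices. Otherwise, write $N=2^jn$ with $j\ge1$.

The holds that do not end the phase satisfy $\sum N_v\|m_v\|\le\Theta_k$. We use this twice.

**Bounding the levels above $j$.** By (10) and (9),
$$\mathbb E_k\sum_{j'>j}A_{j'}\le\Theta_k+2\sum_{j'\ge j}\mathbb E_kR_{j'}\le\Theta_k+4\ell T\mathcal D.$$

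**Bounding the levels up to $j$.** Split the steps into consecutive groups of size $2^j$. A hold of level at most $j$ queries a point $y_i$ of the group in which it is made. In each group, the active holds of these levels have total length at most $\ell N$.

One step changes the gradient by at most $L\theta\epsilon_k=\epsilon_k$. Across two adjacent groups, it therefore changes by at most
$$2^{j+1}\epsilon_k=2N\sqrt{\nu/(nT)}\le4\mathcal D.$$
In the first group, all gradient norms are thus at most $\sqrt{2\nu}+4\mathcal D$.

Any later group containing an active hold follows a group whose level-$j$ hold $v$ was completed without ending the phase. Its gradient norms are at most $\|m_v\|+\delta_v+4\mathcal D$. Hence the levels up to $j$ contribute at most
$$4T\mathcal D+\ell\big(N\sqrt{2\nu}+\Theta_k+R_j\big)$$
to $\mathcal L_k$. Here $N\sqrt{2\nu}\le3T\mathcal D$ and $\mathbb E_kR_j\le2T\mathcal D$. Substituting $\Theta_k=6\ell^2T\epsilon_k$ proves the lemma. ∎

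### D.3 Proof of Theorem 8

By Lemma 2, at most $\ell$ phases are active. By Lemma 6, phase $k_*+s$ is active with probability at most $2^{-s}$. Hence
$$\sum_k\epsilon_k\,\mathbb P(\text{phase }k\text{ is active})\le C\epsilon_*.$$
Lemma 7 now gives $\mathbb E\mathcal A_T\le C\ell^3(\epsilon_*+\mathcal D)$. Finally, $\epsilon_*\le23\mathcal B\le23\mathcal D$. For $\omega\equiv0$, we have $\mathcal D=\sqrt{\nu/T}$. ∎

## E Proofs of the Lower Bounds

We translate so that $x_1=0$.

### E.1 Proof of Lemma 9

Each $h_s$ is $\frac12$-Lipschitz, takes values in $[0,\mu]$, and equals $\mu$ at $x_1,\dots,x_s$.

Suppose $\int h_T\le\frac12$. Then $f(x)=\int_0^xh_T$ satisfies Assumptions 1–2 and $|f'|\le1$. With exact gradients of this $f$, the method receives $\mu$ in every round. So $\mathcal A_T=\mu>K/\sqrt T$, a contradiction.

Let $S<T$ be the largest index with $\int h_S\le\frac12$. Each query adds at most $2\mu^2\le\frac14$ to the integral, so $\int h_S\ge\frac14$.

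Let $Q$ be a maximal $\mu$-separated subset of $\{x_1,\dots,x_S\}$. The support of $h_S$ lies within distance $3\mu$ of $Q$. Therefore $\frac14\le6\mu^2|Q|$. ∎

### E.2 Proof of Theorem 10

After rescaling $x$ by $\sqrt{\Delta/L}$ and $f$ by $\Delta$, we may assume $L=\Delta=\nu=1$. Take $\mu$, $S$, $Q$ and the points $x_t$ from Lemma 9, and put
$$w:=\frac{\mathcal D}{1536K\ell^2}\le1.$$

If $w<\mu$, use $f'=h_S$ with no errors. The first $S$ queries are then $x_1,\dots,x_S$, so $\mathcal A_T\ge\mu|Q|/T\ge w/(96K^2)$, as required. From now on, assume $w\ge\mu$.

**Finding seldom-queried cells.** For each offset $o\in\{0,w/4\}$, partition $\mathbb R$ into the cells $[o+jw,\,o+(j+1)w)$. Call a cell *light* if it contains $x_t$ for at most
$$P:=192\mu wT=\frac{\mathcal D\sqrt T}{4\ell^2}$$
indices $t\le S$.

In each partition, at most $T/P$ cells are not light. Each cell contains at most $2w/\mu$ points of $Q$. So the cells that are not light contain at most $1/(96\mu^2)\le|Q|/4$ points of $Q$. Consequently, at least half of $Q$ lies in light cells of both partitions.

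Let
$$\psi_o(x):=\frac{w}{4\pi}\sin\frac{2\pi(x-o)}w.$$
Since $|\psi_0|+|\psi_{w/4}|\ge w/(4\pi)$, one of the two offsets satisfies
$$\sum_{t\le S:\ x_t\text{ in a light cell}}|\psi_o(x_t)|\ge\frac{w|Q|}{16\pi}.\tag{11}$$
Fix that offset, and write $\psi=\psi_o$.

**Balancing the ripples.** Each light cell $\Gamma$ containing one of $x_1,\dots,x_S$ defines a vector $v_\Gamma$, indexed by the dyadic subintervals $\mathcal I$ of $\{1,\dots,2^{\ell-1}\}$:
$$v_\Gamma(\mathcal I):=\sum_{t\in\mathcal I,\ t\le S,\ x_t\in\Gamma}\psi(x_t).$$
Every round lies in $\ell$ dyadic intervals, so $\|v_\Gamma\|_1\le\ell Pw/(4\pi)$. Choose signs $\chi_\Gamma$ by Lemma 13. Let $\phi=\chi_\Gamma\psi$ on these cells and $\phi=0$ elsewhere. Define
$$f(x):=\int_0^x(h_S+\phi),\qquad e_t:=\begin{cases}-\phi(x_t),&t\le S,\\0,&t>S.\end{cases}$$
The points $x_t$ here are those of Lemma 9, so the error sequence is fixed in advance.

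**Checking the objective.** The function $\psi$ is $\frac12$-Lipschitz, vanishes at the cell boundaries, and has integral zero on each cell. Hence $\phi$ is $\frac12$-Lipschitz, and $|\int_0^x\phi|\le w^2/(2\pi^2)\le\frac12$. Together with $\int h_S\le\frac12$, this gives Assumptions 1–2. Also $|f'|\le\mu+w/(4\pi)\le1$.

**Checking the errors.** Every interval in $\{1,\dots,T\}$ is a disjoint union of at most $2\ell$ dyadic intervals. Its error sum is therefore at most $4\ell^2Pw/(4\pi)\le\ell^2Pw$ in absolute value. With $N:=\lceil\ell^2P\rceil$, every interval $\mathcal I$ thus satisfies
$$\Big|\sum_{t\in\mathcal I}e_t\Big|\le w\min\{|\mathcal I|,N\}.$$
Since $w\ge\mu$, we have $\ell^2P=\mathcal D\sqrt T/4\ge1$, and so $N\le\mathcal D\sqrt T/2$. The definition of $\mathcal D$ gives
$$\omega(N)\ge\mathcal D-N/\sqrt T\ge\mathcal D/2\ge w.$$
Condition (3) now follows from (2).

**Bounding the loss.** For $t\le S$, we have $f'(x_t)+e_t=\mu$. By induction, the first $S$ queries of the method on this instance are exactly $x_1,\dots,x_S$. All later answers are exact, so every answer is bounded by $1$.

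Reversing all the signs $\chi_\Gamma$ preserves every property above. Since $|\mu+\phi|+|\mu-\phi|\ge2|\phi|$, inequality (11) shows that one of the two choices satisfies
$$\mathcal A_T\ge\frac1T\sum_{t\le S}|\phi(x_t)|\ge\frac{w|Q|}{16\pi T}\ge\frac{w}{1536\pi K^2}=\frac{c\,\mathcal D}{K^3\ell^2}.\qquad∎$$

### E.3 Proof of Theorem 11

**The objective.** Set
$$n:=\max\Big\{1,\Big\lfloor\frac{T\mathcal B^2}{4\nu}\Big\rfloor\Big\},\qquad i(t):=\lceil t/n\rceil,\qquad M:=i(T)+1,\qquad\epsilon:=\frac{\mathcal B}{5C_0}.$$
Then $T\mathcal B^2/(8\nu)\le n\le T$, so $M\le3T/n\le24\nu/\mathcal B^2$.

Draw a uniformly random orthonormal family $u_1,\dots,u_M$. With the notation of Lemma 14, define
$$\tilde x:=\frac{Lx}{C_0\epsilon},\qquad f_i(x):=\frac{C_0\epsilon^2}LF_i(\tilde x),\qquad f:=f_M.$$
The function $f$ is $L$-smooth, and its initial gap is at most $C_0^2M\epsilon^2/L\le\Delta$.

**The oracle.** Let $q(x)$ be the largest $j$ with $|\zeta_j(\tilde x)|\ge\frac12$, or $0$ if there is none. The term $\Upsilon(\zeta_{j-1},\zeta_j)$ vanishes near $\tilde x$ whenever $j-1>q(x)$. It follows that:

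- $\nabla f_i(x)=\nabla f(x)$ if $i>q(x)$;
- $\|\nabla f_i(x)-\nabla f(x)\|\le C_0\epsilon$ if $i=q(x)$.

If $n=1$, use the exact oracle. If $n\ge2$, answer $\nabla f_{i(t)}(x)$ when $t\le T$ and $q(x)\le i(t)$, and answer $\nabla f(x)$ otherwise.

In the second case, a fixed point $x$ receives a wrong answer only in the at most $n$ rounds with $i(t)=q(x)$. A hold of length $n'$ thus has mean error at most $C_0\epsilon\min\{1,n/n'\}$. Moreover,
$$\omega(n)\ge\mathcal B-\sqrt{\nu n/T}\ge\mathcal B/2\ge C_0\epsilon.$$
By (2), Assumption 3 holds for every choice of the $u_j$.

**Bounding the loss.** Consider an auxiliary run in which the answer in round $t$ is always $\nabla f_{i(t)}(x_t)$. In this run, $x_t$ depends only on the coins and on $u_1,\dots,u_{i(t-1)}$.

Given these, each $u_j$ with $j>i(t-1)$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. Chebyshev's inequality gives
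$$\mathbb P\big(|\zeta_j(\tilde x_t)|\ge\tfrac12\big)\le\frac{4\varrho^2}{d-M}.$$
Take $d\ge M+8TM\varrho^2$. By a union bound, with probability at least $\frac12$ we have $q(x_t)\le i(t-1)$ for all $t\le T$.

On this event, the actual run coincides with the auxiliary run. For $n\ge2$ this holds by the definition of the oracle, and for $n=1$ it holds because $q(x_t)<i(t)$. Also $q(x_t)<M$, so Lemma 14 gives $\|\nabla f(x_t)\|\ge\epsilon/2$ for all $t\le T$.

Hence $\mathbb E\mathcal A_T\ge\epsilon/4=\mathcal B/(20C_0)$ on average over the $u_j$, and therefore for some fixed choice of them. ∎
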